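# MULTICHAIN MARKOV DECISION PROCESSES WITH MANY SAMPLE PATH CONSTRAINTS IN FINITE TIME: APPROXIMATION BY DECOMPOSITION

Claude

*Autonomous unpublished manuscript*

A finite Markov decision process with rational data earns a reward in $[0,1]$ and incurs $d$ costs at each epoch. Call a policy $B$-feasible if, almost surely, no cost exceeds its allowance by more than $B$ over any interval of time. We give a linear program of polynomial size that is feasible whenever a $B$-feasible policy exists. An optimal solution yields a feedback policy that earns at least $1-\epsilon$ times the average reward of every $B$-feasible policy. With probability $1-\delta$, its excess cost up to every time $t$ is at most $B\log(2(t+1)/\delta)$ times a polynomial in $d$, $1/\epsilon$ and the numbers of states and actions. This polynomial does not depend on the transition probabilities, and neither recurrence nor strict feasibility is assumed. Unless P = NP, no polynomial-time test can give such a guarantee with growth $o(\log t)$. A corresponding result holds for discounted rewards with a chance constraint.

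## 1. Introduction

Ross and Varadarajan [16] maximize the expected average reward

$$\phi(\mathbf u)=E_{\mathbf u}\Big[\liminf_{t\to\infty}\frac1t\sum_{j<t}r(A_j)\Big] \tag{1}$$

of a multichain Markov decision process (MDP) under an almost sure bound on one long-run average cost. With $d$ costs, and with the allowance per epoch subtracted from each, their constraint reads

$$\limsup_{t\to\infty}\frac1t\sum_{j<t}C_j^k\le0\quad\text{a.s.},\qquad k=1,\dots,d. \tag{2}$$

Constraint (2) protects each sample path, but only in the limit. What a buffer, a battery or a line of credit must absorb is the *overrun*

$$O_t=\max_{k}\ \max_{0\le s\le s'\le t}\ \sum_{s\le j<s'}C_j^k .$$

We call a policy *$B$-feasible* if $O_t\le B$ for all $t$ almost surely. This is the burstiness constraint of Cruz [7]. Imposing it on a cost and on its negative confines an inventory to an interval of length $B$.

Stationary policies no longer suffice. Take one state and two actions with costs $(1,-1)$ and $(-1,1)$. Alternation is $1$-feasible, whereas the only stationary policy satisfying (2) has overrun of order $\sqrt t$. One can append the accumulated costs to the state, but the resulting MDP has size exponential in $d$ and in the number of digits of $B$. The exact problem contains interval-bounded energy games, which are EXPTIME-complete [4].

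We show that the problem can nevertheless be approximated for every finite MDP. Let there be $n$ states and $m$ actions, with rewards in $[0,1]$. A linear program of polynomial size either proves that no policy is $B$-feasible or produces a policy with two properties. It earns at least $1-\epsilon$ times the reward of every $B$-feasible policy. Moreover, for every $\delta$, with probability at least $1-\delta$,

$$O_t\le \Gamma B\,\ln\frac{2nd(t+1)}{\delta}\quad\text{for all }t,\qquad \Gamma=O\big(d^3n^7\sqrt m/\epsilon\big). \tag{3}$$

In particular, all the constraints (2) hold exactly. The polynomial $\Gamma$ is large and has not been optimized, but it involves no mixing time, smallest probability or feasibility margin. The logarithmic growth in $t$ is best possible for a polynomial-time test unless P = NP. We also prove a discounted version in which the competing policies may overflow with a given probability.

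Our linear program records the first two moments of the accumulated costs. Kumar and Kumar [13] and Bertsimas, Paschalidis and Tsitsiklis [3] introduced such programs to bound the performance of queueing networks. We prove a converse: every solution of our program can be turned into a policy, with the loss (3). We know of no earlier guarantee of this kind for general MDPs.

Drift methods [14] give backlog bounds whose constants involve feasibility margins and, for controlled chains, return times. In stochastic bin packing, which has no controlled chain, bounded waste is characterized in [6], and a simple rule then attains logarithmic waste with a distribution-dependent constant [8]. Our feedback by small changes of action probabilities resembles the self-balancing walk of [2]. In recent work, Ajdarów [1] studies asymptotic growth rates in MDPs with counters, and Gan and Mandal [10] constrain expected costs after every history.

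The difficulty is that cost fluctuations arising in one part of the state space may be correctable only in another part, which may not be visited for a very long time. We therefore replace the partition into classes used in [16] by a tree of nested sets, ordered by how strongly they communicate. Each fluctuation is split among the nodes of the tree. The second-moment equations guarantee that every node receives only what it can correct.

Section 2 collects facts about perturbed Markov chains, and §3 develops the decomposition. The policy and the main theorems are in §4. Computation and the lower bound are treated in §5.

## 2. Preliminaries

Each action $a$ belongs to one state $x(a)$, and every state has an action. Action $a$ earns $r(a)\in[0,1]$. It has a finite list of outcomes $(Y,C)$ with given probabilities, where $Y$ is the next state and $C\in\mathbb R^d$ is the cost. Expectation over this list is written $E_a$. All data, including $B>0$, are rational, and the initial state is fixed. Policies may randomize and may depend on all past outcomes. The state, action and cost at epoch $j\ge0$ are $X_j$, $A_j$ and $C_j$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

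Let $P$ be an irreducible transition matrix on a set $V$ of at most $N$ states. Let $(z_x)$ be a positive invariant measure, not necessarily normalized. Put $Q(x,y)=z_xP(x,y)$ and

$$Q(U)=\sum_{x\in U,\,y\notin U}Q(x,y),\qquad \omega(x,y)=\min\{Q(U):x\in U,\ y\notin U\}.$$

Invariance gives $Q(U)=Q(V\setminus U)$. Thus $\omega$ is symmetric and positive, and for distinct states

$$\omega(x,y)\ge Q(x,y),\qquad \omega(x,y)\ge\min\{\omega(x,u),\omega(u,y)\}. \tag{4}$$

**LEMMA 1.** *Let $w'<w''$ be consecutive values of a function $w:V\to\mathbb R$, and let $U=\{w\ge w''\}$. Then*

$$(w''-w')\,Q(U)\le\sum_{x\in U}z_x\,(w-Pw)(x).$$

PROOF. By invariance, the right side equals

$$\sum_{x\notin U,\,y\in U}Q(x,y)w(y)-\sum_{x\in U,\,y\notin U}Q(x,y)w(y).$$

The first sum is at least $w''Q(U)$ and the second is at most $w'Q(U)$. □

Fix $0<\eta\le1/(2N)$ and put

$$\tau=\frac{\eta}{25N},\qquad \chi=\Big(\frac{1+\tau}{1-\tau}\Big)^N,\qquad\text{so that}\quad\chi^2\le1+\eta/3 .$$

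A process is a *perturbation* of a transition matrix if its transition probabilities, conditional on the whole past, always lie between $1-\tau$ and $1+\tau$ times those of the matrix. The next lemma is a standard consequence of the forest formula; compare [17].

**LEMMA 2.** *Consider a finite Markov chain and a set $\mathcal J$ that is accessible from every state, with fewer than $N$ states outside it. A perturbation changes by a factor in $[1/\chi,\chi]$ the probability that the first visit to $\mathcal J$ at a positive epoch occurs at a given state.*

PROOF. The probability of entering $\mathcal J$ at a given state from outside is a ratio of two polynomials in the transition probabilities [9, Chapter 6, §3]. Both have nonnegative coefficients and are homogeneous of degree equal to the number of states outside $\mathcal J$. A stationary perturbation therefore changes this probability by a factor of at most $((1+\tau)/(1-\tau))^{N-1}$.

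The admissible rows form polytopes. Regard their vertices as the actions of a finite MDP, in which $\mathcal J$ is reached almost surely under every policy. The extreme entrance probabilities are attained by stationary policies, so the bound holds for all perturbations. Conditioning on the first transition contributes one more factor $1\pm\tau$. □

Define the *local time*

$$\ell_x(s,t)=z_x^{-1}\,\#\{j:s\le j<t,\ X_j=x\}.$$

The local times of two states advance at nearly the same speed, with a lag governed by the smallest cut between them.

**LEMMA 3.** *For a perturbation of $P$, states $x\ne y$, an epoch $s$ and $D>0$, with probability at least $1-2e^{-D}$,*

$$\ell_x(s,t)\le(1+\eta)\,\ell_y(s,t)+\frac{6ND}{\eta\,\omega(x,y)}\qquad\text{for all }t\ge s. \tag{5}$$

PROOF. Let $w(u)$ be the probability under $P$ of reaching $x$ before $y$ from $u$. The function $z_u(w-Pw)(u)$ vanishes off $\{x,y\}$ and sums to zero, so it equals some $c$ at $x$ and $-c$ at $y$. The chain watched on $\{x,y\}$ then switches from $x$ with probability $c/z_x$, and from $y$ with probability $c/z_y$. By Lemma 1, consecutive values of $w$ differ by at most $c/\omega(x,y)$. Hence $c\ge\omega(x,y)/N$.

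Let $Z_0,Z_1,\dots$ be the states at the successive visits of the perturbed process to $\{x,y\}$ from epoch $s$ on. By Lemma 2, the conditional probability of a switch is at least $c/(\chi z_x)$ at $x$ and at most $\chi c/z_y$ at $y$. Put $\gamma=\eta/3$, $f(x)=1+\gamma$ and $f(y)=1$. Then

$$f(Z_k)\exp\Big\{\gamma c\Big(\frac{\ell_x}{\chi(1+\gamma)}-\chi\ell_y\Big)\Big\}$$

is a supermartingale, where the local times count $Z_0,\dots,Z_{k-1}$. Its initial value is at most 2, so it stays below $e^D$ with probability at least $1-2e^{-D}$. This gives (5), because $\chi^2(1+\gamma)\le1+\eta$ and $\chi(1+\gamma)\le2$. □

## 3. Decomposition of moment flows

Assign to each action $a$ a number $z(a)\ge0$, a vector $\theta(a)\in\mathbb R^d$ and a symmetric matrix $\Theta(a)$. These stand for the frequency of $a$ and the first two moments of the accumulated cost when $a$ is used. They need not be the moments of any measure. For a polynomial $F(H)=\alpha+p\cdot H+H^{\top}AH$, put

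$$\Lambda_a[F]=\alpha z(a)+p\cdot\theta(a)+\operatorname{tr}(A\Theta(a)).$$

**DEFINITION 1.** The assignment is *balanced* at a state $y$ if, for every $F$ of degree at most two,

$$\sum_{a:\,x(a)=y}\Lambda_a[F]=\sum_aE_a\big[1(Y=y)\,\Lambda_a[F(\cdot+C)]\big]. \tag{6}$$

It is a *closed moment flow* if it is balanced at every state. It is an *open moment flow* if it is balanced at every state except possibly a distinguished state $\rho$. It has *radius* $b$ if $|\theta(a)|\le bz(a)$ and $\|\Theta(a)\|\le b^2z(a)$ for all $a$, and $|C|\le b$ for every outcome of an action with $z(a)>0$.

Put $z_x=\sum_{a:x(a)=x}z(a)$ and, where this is positive, $\pi(a)=z(a)/z_{x(a)}$. For $F=1$, equation (6) holds at $\rho$ as well, by summation over the other states. Thus $(z_x)$ is invariant for the transition matrix $P$ of the stationary policy $\pi$. Its support is a union of recurrent classes, and the restriction of a moment flow to one class is again a moment flow.

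Until the end of §4.1, fix a moment flow of radius $b$ on one class $V$, with at most $N$ states and $M$ actions. In the open case $V$ contains $\rho$. In the closed case choose any $\rho\in V$.

**LEMMA 4.** *There is a function $h:V\to\mathbb R^d$ with $|h|\le4(N-1)b$ such that the costs $\tilde C=C+h(Y)-h(x(a))$ have mean zero under $\pi$ at every state, except possibly at $\rho$ in the open case. For these costs there is a moment flow of the same type, with the same $z$ and radius $8Nb$.*

PROOF. Let $f(x)$ be the mean cost under $\pi$ at $x$. Solve $h=f+Ph$ off $\rho$ with $h(\rho)=0$. For $U\subseteq V\setminus\{\rho\}$, sum the first-moment equations in (6) over $U$. The terms for transitions within $U$ cancel, leaving

$$\sum_{x\in U}z_xf(x)=\sum_aE_a\Big[\big(1(x(a)\in U)-1(Y\in U)\big)\big(\theta(a)+z(a)C\big)\Big].$$

This vector has norm at most $4bQ(U)$. For a unit vector $p$, Lemma 1 now shows that consecutive nonnegative values of $p\cdot h$ differ by at most $4b$. This proves the bound on $h$. In the closed case the same identity with $U=V$ gives $\sum_x z_xf(x)=0$, so $h=f+Ph$ also at $\rho$.

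Finally, put $\tilde\Lambda_a[F]=\Lambda_a[F(\cdot+h(x(a)))]$. Equation (6) for $F(\cdot+h(y))$ is the balance equation for $\tilde\Lambda$ and $\tilde C$. The triangle inequality gives the radius. □

Partial sums of $\tilde C$ and of $C$ differ by at most $8Nb$. Until the last step of the proof of Proposition 2, we write $C$ for $\tilde C/(8Nb)$ and use the corresponding flow of radius 1. With $g(a)=E_aC$, we then have

$$\sum_{a:\,x(a)=x}\pi(a)g(a)=0 \tag{7}$$

at the states specified in Lemma 4.

We next organize the minimum cuts in a tree, in the manner of Gomory and Hu [11]. Order $V$ with $\rho$ first. For $y\ne\rho$, consider the earlier states $x$ that maximize $\omega(x,y)$, and let the *parent* $y^-$ be the earliest of them. Write $\omega_y=\omega(y,y^-)$, and let $V_y$ consist of $y$ and its descendants.

**LEMMA 5.** (i) *If $y\neq\rho$ and $u\in V_y$, then $\omega(u,y^-)\ge\omega_y$.*

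(ii) *If the edge $\{y,y^-\}$ lies on the tree path from $u$ to $u'$, then $\omega(u,u')\le\omega_y$.*

PROOF. (i) Suppose $x=y^-\ne\rho$ and $\omega_y\le\omega_x$. Then (4) gives $\omega(y,x^-)\ge\omega_y$, contrary to the choice of $y^-$. So edge weights increase away from the root, and (4) gives the claim.

(ii) Use induction on the length of the path. Let $u$ be the later of the two states. The path starts with $\{u,u^-\}$, and $\omega_u\ge\omega(u,u')$ by the choice of $u^-$. If $u^-\ne u'$, then (4) gives $\omega(u^-,u')\ge\omega(u,u')$, and the induction hypothesis applies. □

For a family $p=(p_x)_{x\in V}$ of vectors, define

$$\mathcal E(p)=\sum_a\big(z(a)\,g(a)\cdot p_{x(a)}\big)^2+\sum_{y\ne\rho}\omega_y^2\,|p_y-p_{y^-}|^2 ,$$

and put $K=2\sqrt M+4N^{5/2}$. The following inequality is our only use of second moments. It says that fluctuation in a given direction requires either the ability to steer in that direction or frequent passage across a cut.

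**LEMMA 6.** *Suppose $|p_x|\le1$ for all $x$, and $p_\rho=0$ in the open case. Then*

$$\sum_az(a)\,E_a\big(p_{x(a)}\cdot C\big)^2\le K\sqrt{\mathcal E(p)} .$$

PROOF. For an outcome of $a$, let $\Theta'=\Theta(a)+\theta(a)C^\top+C\theta(a)^\top+z(a)CC^\top$. Then $\|\Theta'\|\le4z(a)$. Apply (6) at each $y$ to $F(H)=(p_y\cdot H)^2$ and add. Writing $x=x(a)$, we obtain

$$\sum_aE_a\big[p_x^\top(\Theta'-\Theta(a))p_x\big]=\sum_aE_a\big[p_x^\top\Theta'p_x-p_Y^\top\Theta'p_Y\big]\le8\sum_{u,u'}Q(u,u')\,|p_u-p_{u'}| .$$

The term for $a$ on the left is $z(a)E_a(p_x\cdot C)^2+2(p_x\cdot\theta(a))(p_x\cdot g(a))$.

Bound $|p_u-p_{u'}|$ by the sum of the differences along the tree path. At most $N^2/2$ ordered pairs use the edge $\{y,y^-\}$, and each has $Q(u,u')\le\omega_y$ by (4) and Lemma 5. Therefore

$$\sum_az(a)E_a(p_x\cdot C)^2\le2\sum_az(a)\,|p_x\cdot g(a)|+4N^2\sum_{y\neq\rho}\omega_y|p_y-p_{y^-}| .$$

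The Cauchy–Schwarz inequality completes the proof. □

**DEFINITION 2.** Proceeding from the leaves to the root, define

$$G_x=\sum_{a:\,x(a)=x}z(a)^2g(a)g(a)^\top+\sum_{y:\,y^-=x}G_yL_y,\qquad L_y=(I+G_y/\omega_y^2)^{-1}, \tag{8}$$

and set $L_\rho=0$. Let $e_{x1},\dots,e_{xd}$ be an orthonormal eigenbasis of $G_x$, with eigenvalues $\kappa_{xi}^2$, where $\kappa_{xi}\ge0$. For each $x$ and $i$, define a family $p^{xi}$ by

$$p^{xi}_x=(I-L_x)e_{xi},\qquad p^{xi}_y=L_y\,p^{xi}_{y^-}\ \ (y\in V_x\setminus\{x\}),\qquad p^{xi}_y=0\ \ (y\notin V_x).$$

The matrix $G_x$ measures the steering available in $V_x$. The matrix $G_yL_y$ measures the part of the steering in $V_y$ that the parent of $y$ can use. For $y\ne\rho$ we have $0\preceq L_y\preceq I$ and

$$0\preceq G_yL_y=\omega_y^2(I-L_y),\qquad G_yL_y\preceq G_y,\qquad G_yL_y\preceq\omega_y^2I. \tag{9}$$

In particular $|p^{xi}_u|\le1$.

The next proposition splits a fluctuation into scalar pieces. Each piece has a variance rate that its node can offset, and only a bounded amount of variance builds up during the lag in (5).

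**PROPOSITION 1.** (i) *For all $u\in V$ and $\xi\in\mathbb R^d$, we have $\xi=\sum_{x,i}(p_u^{xi}\cdot\xi)\,e_{xi}$.*

*Fix $x$ and $i$, and put $\sigma_u=\sum_{a:x(a)=u}z(a)E_a(p^{xi}_u\cdot C)^2$. Then*

(ii) *$\sum_u\sigma_u\le K\kappa_{xi}$, unless the flow is open and $x=\rho$;*

(iii) *$\sum_{u\ne x}\sigma_u/\omega(u,x)\le KN$.*

PROOF. (i) Let $u=y_1,\dots,y_k=\rho$ be the path to the root. Only these nodes contribute, and $y_j$ contributes $(I-L_{y_j})L_{y_{j-1}}\cdots L_{y_1}\xi$. The sum telescopes to $\xi$.

(ii) Write $p=p^{xi}$. By (9),

$$L_yG_yL_y+\omega_y^2(I-L_y)^2=G_yL_y .$$

Induction from the leaves, using (8), now shows the following for each $y\in V_x$: the terms of $\mathcal E(p)$ belonging to actions and edges within $V_y$ add up to $p_y^\top G_yp_y$.

If $x=\rho$, then $\mathcal E(p)=\kappa_{xi}^2$. Otherwise $p_x=\alpha e_{xi}$ with $\alpha=\kappa_{xi}^2/(\kappa_{xi}^2+\omega_x^2)$, and

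$$\mathcal E(p)=\alpha^2(\kappa_{xi}^2+\omega_x^2)\le\kappa_{xi}^2 .$$

Apply Lemma 6.

(iii) Let $y$ be a child of $x$, and let $p'$ agree with $p$ on $V_y$ and vanish elsewhere. Then

$$\mathcal E(p')=p_y^\top(G_y+\omega_y^2I)p_y=\omega_y^2\,p_x^\top L_yp_x\le\omega_y^2 .$$

Lemma 6 gives $\sum_{u\in V_y}\sigma_u\le K\omega_y$, and Lemma 5 gives $\omega(u,x)\ge\omega_y$ for $u\in V_y$. Sum over the children of $x$. □

## 4. Optimization with constraints in finite time

### 4.1. The feedback policy

Put $\lambda=\eta/(100N^2)$ and $\mu=\lambda/\sqrt d$, and let $k_x\le N-1$ be the depth of $x$ in the tree. For $v$ in the range of a positive semidefinite matrix $G$, write $\|v\|_G=(v^\top G^+v)^{1/2}$, where $G^+$ is the pseudoinverse.

The policy stores a scalar *account* $w_{xi}$ for each $x$ and $i$. For each $y\ne\rho$ it also stores an *order* $o_y$ in the range of $G_y$, which is a correction requested by the parent and not yet carried out. All of these start at zero, and $o_\rho=0$ throughout. In state $x$ the policy acts as follows.

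1. Move each $w_{xi}$ toward zero by $\mu\kappa_{xi}/z_x$, stopping at zero. If $x\ne\rho$, shrink $o_x$ radially so that $\|o_x\|_{G_xL_x}$ falls by $2k_x\lambda/z_x$, again stopping at zero. Let $v$ be the vector removed from $\sum_iw_{xi}e_{xi}+o_x$.
2. Put $\zeta=G_x^+v$. For each child $y$ of $x$, add $G_yL_y\zeta$ to $o_y$.
3. For the actions $a$ at $x$, put $q_a=z_xz(a)\,g(a)\cdot\zeta$ and $\bar q=\sum_a\pi(a)q_a$. Choose $a$ with probability $\pi(a)(1-q_a+\bar q)$.
4. Let $\xi$ be the realized cost minus its mean under these probabilities. Add $p_x^{yi}\cdot\xi$ to $w_{yi}$ for every $y$ and $i$.

For a closed flow the run starts anywhere in $V$ and continues forever. For an open flow it starts off $\rho$ and ends on reaching $\rho$.

**PROPOSITION 2.** *The action probabilities always lie between $(1-\tau)\pi(a)$ and $(1+\tau)\pi(a)$. For $\delta\in(0,1)$ let $D_t=\ln(8N^2d(t+1)^2/\delta)$. With probability at least $1-\delta$, the costs of the original flow of radius $b$ satisfy*

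$$\Big|\sum_{j<t}C_j\Big|\le5000\,KdN^4\eta^{-1}\,b\,D_t$$

*for every $t$ up to the end of the run.*

PROOF. *The probabilities.* By (9) and step 1, $v$ lies in the range of $G_x$ and

$$(\zeta^\top G_x\zeta)^{1/2}=\|v\|_{G_x}\le(2k_x+1)\lambda/z_x . \tag{10}$$

By (8), $|q_a|\le z_x\|v\|_{G_x}\le2N\lambda=\tau/2$. This proves the first assertion. The state process is therefore a perturbation of $P$. When applying Lemma 3 to an open run, we continue it by $\pi$ after it ends.

*Accounting.* By (7), the mean cost in step 3 is $-\sum_az(a)^2g(a)g(a)^\top\zeta$. By (8), this equals $-v+\sum_yG_yL_y\zeta$, which is the net change of the accounts and orders in steps 1 and 2. Step 4 adds $\xi$, by Proposition 1(i). Hence, at the start of epoch $t$,

$$\sum_{j<t}C_j=\sum_{x,i}w_{xi}e_{xi}+\sum_yo_y . \tag{11}$$

*A good event.* Fix an account. Let $\Xi(s,t)$ be the sum of its step 4 increments over the epochs $s\le j<t$, and let $\Sigma(s,t)$ be the sum of their conditional variances. These increments are martingale differences bounded by 2.

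Put $\gamma=\mu/(4K)\le\frac12$. Since $e^u\le1+u+u^2$ for $|u|\le1$, the processes $\exp(\pm\gamma\Xi-\gamma^2\Sigma)$ are supermartingales in $t$. So, except with probability $2e^{-D_s}$,

$$|\Xi(s,t)|\le\gamma\Sigma(s,t)+D_s/\gamma\qquad\text{for all }t\ge s. \tag{12}$$

Require (12) for every account and every $s$. Require also (5), with $D=D_s$, for every pair of states and every $s$. The total probability of failure is at most $\sum_s(2Nd+2N^2)e^{-D_s}\le\delta$. Assume that all these inequalities hold. Fix $t$, and write $D=D_t$ and $\Delta=6ND/\eta$.

*The accounts.* Consider $w_{xi}$. Its conditional variance at a visit to $u$ is at most $2\sigma_u/z_u$. By (5) and Proposition 1,

$$\Sigma(s,t)\le2\sum_u\sigma_u\ell_u(s,t)\le4K\kappa_{xi}\,\ell_x(s,t)+2KN\Delta . \tag{13}$$

This also holds for $x=\rho$ in the open case. There $\ell_\rho(s,t)=0$, so only part (iii) of the proposition is needed.

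Suppose $w_{xi}>0$ at the start of epoch $t$. Let $s-1$ be the last earlier epoch at which it was nonpositive after step 1. That epoch added at most 2, and every later visit to $x$ removed the full amount $\mu\kappa_{xi}/z_x$. By (12) and (13),

$$w_{xi}\le2+\Xi(s,t)-\mu\kappa_{xi}\,\ell_x(s,t)\le2+2\gamma KN\Delta+D/\gamma\le5KD/\mu .$$

The same argument bounds $-w_{xi}$.

*The orders.* Let $y\ne\rho$ and $k=k_y$. By (8) and (10), a visit to $y^-$ raises $\|o_y\|_{G_yL_y}$ by at most $(2k-1)\lambda/z_{y^-}$. A visit to $y$ lowers it by $2k\lambda/z_y$ or to zero. Since $(2k-1)(1+\eta)\le2k$, inequality (5) gives

$$\|o_y\|_{G_yL_y}\le\lambda\max_{s\le t}\big[(2k-1)\ell_{y^-}(s,t)-2k\,\ell_y(s,t)\big]\le2N\lambda\Delta/\omega_y .$$

By (9), $|o_y|\le2N\lambda\Delta\le D$.

*Conclusion.* The vector in (11) has norm at most

$$N\big(5\sqrt d\,KD/\mu+D\big)\le600\,KdN^3D/\eta .$$

To return to the original costs, add 1 and multiply by $8Nb$. □

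### 4.2. The linear program

Moment flows describe sums that are bounded on both sides, whereas overrun is one-sided. We bridge the difference by allowing fictitious charges.

The *padded MDP* replaces each cost coordinate $C^k$ by $\max(C^k,-B)$ and offers $d+1$ versions of each action. One version is unchanged, and version $k$ adds $dB$ to coordinate $k$. Padded costs dominate true costs. Thus $O_t$ is at most twice the largest norm of a padded partial sum up to $t$.

**LEMMA 7.** *Along any policy the versions can be chosen so that the padded partial sums $H_t$ satisfy $-2dB\le H^k_{t+1}\le O_{t+1}$ for all $k$ whenever $O_t\le B$.*

PROOF. Inspect the coordinates cyclically, one at the start of each epoch. Use version $k$ if the inspected coordinate $k$ is below $-dB$. By induction, a coordinate is at least $-dB$ after each inspection and any resulting charge. It falls by at most $dB$ before the next inspection, which proves the lower bound.

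Let $W_0=0$ and $W_{t+1}=(W_t+C_t)^+$ coordinatewise, using the true costs, so that $W^k_t\le O_t$. Suppose $H^k_t\le W^k_t\le B$. A charge is made only when it leaves the coordinate negative, so it preserves this inequality. Hence

$$H^k_{t+1}\le W^k_t+\max(C^k_t,-B)\le W^k_{t+1}. \qquad\square$$

Delete every action that can incur a true cost coordinate greater than $B$, and pad the remaining actions. Form an *extended MDP* by adding a state $\rho$ and the following actions of zero cost: a *start* action from $\rho$ to the initial state, and a *stop* action from each original state to $\rho$.

**LP($B$).** Find a closed moment flow $(z,\theta,\Theta)$ on the padded MDP and an open moment flow $(z',\theta',\Theta')$ on the extended MDP so as to

$$\text{maximize}\quad\sum_az(a)r(a)$$

subject to

$$(z',\theta',\Theta')(\text{start})=(1,0,0),\qquad z'(\text{stop at }x)=z_x\ \text{ for all }x,$$

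and, for both flows and all entries,

$$|\theta_k(a)|\le2dB\,z(a),\qquad|\Theta_{kl}(a)|\le(2dB)^2z(a). \tag{14}$$

The use of two flows follows the multichain program of Hordijk and Kallenberg [12]. It suffices to impose (6) for monomials, so LP($B$) has $O(md^3)$ variables and constraints. Both flows have radius $b=2d^{3/2}B$. Conservation of $z'$ at $\rho$ gives $\sum_x z_x=1$, so the objective is bounded.

**LEMMA 8.** *If $\mathbf u$ is $B$-feasible, then LP($B$) is feasible and its value is at least $\phi(\mathbf u)$.*

PROOF. Almost surely $\mathbf u$ uses no deleted action. By Lemma 7, a padded version of $\mathbf u$ keeps $H_t$ in $[-2dB,2dB]^d$. Since the data are rational, $H_t$ has finitely many possible values in this box.

Consider the pairs $(x,H)$ from which some policy remains in the box almost surely, with the actions whose outcomes all lead to such pairs. They form a finite MDP. By standard theory [15] and Fatou's lemma, it has a pure stationary policy whose average reward is at least $\phi(\mathbf u)$. Let $\nu$ be the Cesàro limit of the distribution of its chain. The moments of $H$ under $\nu$, restricted to the pairs at which $a$ is chosen, define a closed flow with that reward.

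For the open flow, run the same chain until it enters a recurrent class. Then draw a target from the stationary distribution of that class, and stop on reaching it. The stopping time has finite mean, and the final pair has law $\nu$. Put

$$\Lambda'_a[F]=E\sum_t1(A_t=a)F(H_t),$$

counting the start and stop actions. Every departure from a state $y\ne\rho$ matches one arrival, which is (6). The remaining constraints hold by construction. □

### 4.3. Approximation results

Fix $\epsilon\in(0,1)$ and take $N=n+1$, $M=m(d+1)+n+1$ and $\eta=\epsilon/(2N)$. Since $m\ge n$, we have $K=O(n^2\sqrt{md})$. Put

$$\Gamma=c_0\,d^3n^7\sqrt m/\epsilon ,$$

where $c_0$ is a sufficiently large absolute constant.

Given an optimal solution of LP($B$), define a policy $\mathbf u^*$ in two phases.

1. Use the feedback policy of the open flow, restricted to the class of $\rho$, until it selects a stop action at some state $x$. This action takes no real time.
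2. From then on, use the feedback policy of the closed flow, restricted to the class of $x$.

The second phase is well defined, because $z_x=z'(\text{stop at }x)>0$.

**THEOREM 1.** *If LP($B$) is infeasible, then no policy is $B$-feasible. Otherwise $\phi(\mathbf u^*)\ge(1-\epsilon)\phi(\mathbf u)$ for every $B$-feasible policy $\mathbf u$, and for every $\delta\in(0,1)$,*

$$P_{\mathbf u^*}\Big(O_t\le\Gamma B\ln\frac{2nd(t+1)}\delta\ \text{ for all }t\Big)\ge1-\delta .$$

*In particular, $\mathbf u^*$ satisfies (2).*

PROOF. The first assertion follows from Lemma 8. Apply Proposition 2 to each phase with $\delta/2$ and $b=2d^{3/2}B$. Adding the two bounds controls all padded partial sums, and hence $O_t$. Since $\mathbf u^*$ does not depend on $\delta$, we have $O_t=O(\log t)$ almost surely, which implies (2).

It remains to estimate the reward. For the stationary policy associated with $z'$, the expected number of uses of $a$ in an excursion from $\rho$ is $z'(a)$. That policy therefore stops at $x$ with probability $z_x$. Split $\rho$ into one terminal state for each stop action and apply Lemma 2. It follows that $\mathbf u^*$ stops at $x$ with probability at least $z_x/\chi$.

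Suppose the second phase takes place in the class $V$, and put $z_V=\sum_{x\in V}z_x$. Apply Lemma 3 from the start of that phase and let $D\to\infty$. Almost surely, each $y\in V$ has lower limiting frequency at least $z_y/((1+\eta)z_V)$. The action probabilities are at least $(1-\tau)\pi(a)$. By the strong law for martingale differences, the lower average reward is almost surely at least

$$\frac{1-\tau}{(1+\eta)z_V}\sum_{a:\,x(a)\in V}z(a)r(a).$$

Summing over the classes gives

$$\phi(\mathbf u^*)\ge\frac{1-\tau}{\chi(1+\eta)}\sum_az(a)r(a)\ge(1-\epsilon)\sum_az(a)r(a).$$

Lemma 8 completes the proof. □

In many systems overflow cannot be excluded altogether. The next theorem compares with policies that only make it unlikely. Let $\beta,\delta\in(0,1)$ be rational, and let $T$ be an independent lifetime with $P(T>t)=\beta^t$. The normalized discounted reward is

$$\psi(\mathbf u)=(1-\beta)\sum_t\beta^tE_{\mathbf u}r(A_t)=E_{\mathbf u}r(A_{T-1}).$$

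**THEOREM 2.** *There is a linear program of polynomial size with the following properties. If it is infeasible, then no policy has $P(O_T>B)\le\delta$. Otherwise it yields a policy $\mathbf u^*$ such that*

$$P_{\mathbf u^*}\Big(O_T>\Gamma B\ln\frac{2nd}{(1-\beta)\delta}\Big)\le3\delta ,$$

*and $\psi(\mathbf u^*)\ge\psi(\mathbf u)-\delta-\epsilon$ for every policy $\mathbf u$ with $P_{\mathbf u}(O_T>B)\le\delta$.*

PROOF. Form the extended MDP without deleting any action, and modify it as follows. Redirect to $\rho$, at zero cost, each outcome with a true cost coordinate greater than $B$. Call these outcomes and the stop actions *failures*. With probability $1-\beta$, also redirect each remaining outcome of a padded action to $\rho$ at zero cost. Call this a *normal end*.

The variables are an open moment flow satisfying (14), with the value $(1,0,0)$ on the start action. Require the total flow through failures to be at most $\delta$, and maximize

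$$\sum_az(a)\,r(a)\,P_a(\text{normal end}).$$

Suppose $P_{\mathbf u}(O_T>B)\le\delta$. Follow $\mathbf u$ with the versions of Lemma 7, and stop as soon as the overrun exceeds $B$. At a stop the overrun is at most $2B$, so $H_t\in[-2dB,2dB]^d$ whenever an action is chosen. As in Lemma 8, the expected sums of the moments form an open flow. A failure implies $O_T>B$. Hence this flow is feasible and has value at least $\psi(\mathbf u)-\delta$.

Now take an optimal flow and restrict it to the class of $\rho$. Let $\mathbf u^*$ follow its feedback policy as though no normal end ever occurred, and act arbitrarily after a failure. Up to time $T$ this reproduces the run of §4.1.

Split $\rho$ according to the action and outcome by which it is entered, and apply Lemma 2. The probability of a failure is at most $\chi\delta\le2\delta$, and $\psi(\mathbf u^*)$ is at least $1/\chi$ times the optimal value. This proves the assertion about rewards.

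Finally, apply Proposition 2 with $\delta/2$. Except with probability $\delta/2$, we also have $T\le1+\ln(2/\delta)/(1-\beta)$. The true cost at a normal end adds at most $B$ to the overrun. Together these facts give the stated bound. □

## 5. Computational considerations

The policy of Theorem 1 is obtained in four steps.

1. Solve LP($B$).
2. Find the recurrent classes of the two flows, and the function $h$ for each class.
3. Compute the minimum cuts and the trees.
4. Compute the matrices (8) and their eigenbases.

Step 1 alone decides whether a policy is returned, and it takes polynomial time in the length of the input. Steps 2–4 use polynomially many arithmetic operations and $O(n)$ eigendecompositions of symmetric $d\times d$ matrices. The policy updates $O(nd)$ real numbers and uses polynomially many operations per epoch. In these last counts, real arithmetic, square roots, sampling and eigendecomposition are treated as exact. The same counts apply to Theorem 2.

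Theorem 1 compares a bound that holds surely with one that grows like $\log t$. We conclude by showing that a polynomial-time test cannot close this gap unless P = NP. The construction adapts a reduction of Chatterjee, Doyen, Henzinger and Raskin [5].

**THEOREM 3.** *Even for MDPs with one state, it is coNP-hard to distinguish between the following cases:*

(a) *some policy is $1$-feasible;*

(b) *under every policy, $\liminf_{t\to\infty}O_t/\ln t\ge1/(2d)$ almost surely.*

PROOF. Take a 3-CNF formula in $k$ variables, and introduce one action for each clause. The action draws a literal of its clause uniformly at random. Its increment is the $i$th unit vector of $\mathbb R^k$ if the literal is the $i$th variable, and the negative of that vector if the literal is its negation. The $d=2k$ costs are the coordinates of the increment and their negatives.

Suppose the formula is unsatisfiable. Regard the accumulated increment, initially zero, as a truth assignment in $\{0,1\}^k$, and choose a clause that it falsifies. Every outcome leads to another point of $\{0,1\}^k$. This policy is $1$-feasible.

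Suppose instead that the formula is satisfied by an assignment with sign vector $s\in\{-1,1\}^k$. Under any policy, each increment has inner product $1$ with $s$ with conditional probability at least $1/3$. For large $t$, divide the first $t$ epochs into blocks of length $l=\lfloor\frac12\log_3t\rfloor$. The probability that no block consists entirely of such increments is at most $\exp(-\lfloor t/l\rfloor t^{-1/2})$, which is summable in $t$. Over such a block, one of the costs grows by at least $l/k$. The Borel–Cantelli lemma gives

$$\liminf_{t\to\infty}\frac{O_t}{\ln t}\ge\frac1{d\ln3}\ge\frac1{2d}\qquad\text{a.s.}\qquad\square$$

Thus, unless P = NP, a polynomial-time test that accepts every $B$-feasible instance must also accept instances in which no policy has overrun $o(\log t)$. The best possible dependence of $\Gamma$ on $n$, $m$, $d$ and $\epsilon$ remains open.

## References

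[1] Ajdarów, M. (2026). Polynomial VASS MDPs. arXiv:2611.04082.

[2] Alweiss, R., Liu, Y. P. and Sawhney, M. (2021). Discrepancy Minimization via a Self-Balancing Walk. *Proc. 53rd ACM STOC*, 14–20.

[3] Bertsimas, D., Paschalidis, I. Ch. and Tsitsiklis, J. N. (1994). Optimization of Multiclass Queueing Networks: Polyhedral and Nonlinear Characterizations of Achievable Performance. *Ann. Appl. Probab.* **4**, 43–75.

[4] Bouyer, P., Fahrenberg, U., Larsen, K. G., Markey, N. and Srba, J. (2008). Infinite Runs in Weighted Timed Automata with Energy Constraints. *Proc. FORMATS*, LNCS **5215**, 33–47.

[5] Chatterjee, K., Doyen, L., Henzinger, T. A. and Raskin, J.-F. (2010). Generalized Mean-Payoff and Energy Games. *Proc. FSTTCS*, 505–516.

[6] Courcoubetis, C. and Weber, R. R. (1986). Necessary and Sufficient Conditions for Stability of a Bin-Packing System. *J. Appl. Probab.* **23**, 989–999.

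[7] Cruz, R. L. (1991). A Calculus for Network Delay, Part I: Network Elements in Isolation. *IEEE Trans. Inform. Theory* **37**, 114–131.

[8] Csirik, J., Johnson, D. S., Kenyon, C., Orlin, J. B., Shor, P. W. and Weber, R. R. (2006). On the Sum-of-Squares Algorithm for Bin Packing. *J. ACM* **53**, 1–65.

[9] Freidlin, M. I. and Wentzell, A. D. (1984). *Random Perturbations of Dynamical Systems*. Springer-Verlag, New York.

[10] Gan, J. and Mandal, D. (2026). Subprocess-Constrained Markov Decision Processes. arXiv:2611.21471.

[11] Gomory, R. E. and Hu, T. C. (1961). Multi-Terminal Network Flows. *J. SIAM* **9**, 551–570.

[12] Hordijk, A. and Kallenberg, L. C. M. (1979). Linear Programming and Markov Decision Chains. *Management Sci.* **25**, 352–362.

[13] Kumar, S. and Kumar, P. R. (1994). Performance Bounds for Queueing Networks and Scheduling Policies. *IEEE Trans. Automat. Control* **39**, 1600–1611.

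[14] Neely, M. J. (2010). *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool.

[15] Puterman, M. L. (1994). *Markov Decision Processes*. Wiley, New York.

[16] Ross, K. W. and Varadarajan, R. (1991). Multichain Markov Decision Processes with a Sample Path Constraint: A Decomposition Approach. *Math. Oper. Res.* **16**, 195–207.

[17] Solan, E. (2003). Continuity of the Value of Competitive Markov Decision Processes. *J. Theoret. Probab.* **16**, 831–845.
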